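# Joint feature screening at the local information limit for the ultra-high-dimensional additive hazards model by the spacing-weighted pseudo-score estimator

Claude

*Autonomous unpublished manuscript*

**Abstract** Existing screening and selection guarantees for the additive hazards model require coefficients of order at least $\sqrt{\log p/n}$. We show that this is not the detection limit of the model. For bounded features that obey a positivity and a non-degeneracy condition, we determine the limit, up to constant factors, at every coefficient vector and every baseline hazard. It ranges from $\sqrt{\log p/n}$ down to $\log p/n$, and it can be polynomially smaller than the usual rate for Weibull and log-normal baselines. One polynomial-time procedure attains it, with no sparsity and no smoothness assumption. The procedure weights the pseudo-score by the time at risk accumulated since the last failure in nested low-risk groups. It also gives simultaneous confidence intervals whose lengths have the optimal local order for each coefficient. We prove matching lower bounds, and we show that the sparsity-restricted pseudo-score estimator does not reach the limit.

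**Keywords** Additive hazards model · Joint feature screening · Local minimax rate · Positivity · Sure screening property

## 1 Introduction

Cohort studies in genomics and epidemiology may record a number of features $p$ that is exponential in a power of the sample size $n$, while the response is a right-censored survival time. The analysis begins by discarding most features without losing those that matter. Two questions decide what this step can achieve. How weak may an effect be before no method can retain it? Which computable method retains everything above that level?

Fan and Lv (2008) introduced sure independence screening for linear regression. Versions for censored responses include those of Zhao and Li (2012), Gorst-Rasmussen and Scheike (2013) and Song et al. (2014). Marginal rankings can lose a feature that matters only together with others, so Xu and Chen (2014) and Yang et al. (2016) screened by sparsity-restricted likelihood estimators. Chen et al. (2019) developed this joint approach for the additive hazards model of Lin and Ying (1994),

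$$\lambda(t\mid Z)=\lambda_0(t)+Z^T\beta^*. \tag{1}$$

Their procedure, SPES, maximizes the pseudo-score criterion over vectors with at most $k$ nonzero entries. They proved sure screening for coefficients that exceed $k^{3/2}\log p/\sqrt n$ by a power of $n$. They also remarked that the pseudo-score is less informative than a likelihood, and they left error bounds open.

The best published guarantees known to us for model (1) are on the scale $\sqrt{\log p/n}$. They include the selection theory of Lin and Lv (2013) and the oracle inequalities of Gaïffas and Guilloux (2012). This scale comes from linear regression. In model (1), however, the hazard is also the variance of the noise, so person-time at low risk is especially informative. In fixed dimension, Huffer and McKeague (1991) and McKeague and Sasieni (1994) exploit this with smoothed inverse-hazard weights. Their theory concerns hazards bounded away from zero, where the gain is a constant factor. For small hazards the rate itself can change, but both the low-risk subjects and the low-risk times must then be found from the data.

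In this paper we solve that problem. The contributions are as follows.

1. We identify the screening limit $\rho_0$ at each distribution in the model considered, including those whose baseline is merely measurable.
2. We give one polynomial-time procedure that retains every coefficient above a constant multiple of $\rho_0$ and selects no unimportant feature. It also estimates each coefficient at its own optimal rate.
3. We prove that no rule screens surely below a small multiple of $\rho_0$, even if it may keep $\sqrt p$ features. We also show that SPES needs order $\sqrt{\log p/n}$ in models where $\rho_0\asymp\log p/n$.

Several ingredients have precedents. Approximate balancing weights are due to Javanmard and Montanari (2014), Zubizarreta (2015) and Athey et al. (2018). Lewbel and Schennach (2007) used spacings in place of an estimated inverse density. Benchmarks attached to a single distribution are developed by Cai and Low (2015). Faster than root-$n$ rates at zeros of a density are classical in parametric problems (Ibragimov and Has'minskii 1981). The new tools are an information functional that charges for locating the low-risk times, and predictable weights whose quadratic variation is controlled on every sample path.

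Section 2 gives the limit, the main theorems and the algorithm. Section 3 works out examples and compares the method with SPES. Section 4 is a short discussion, and the proofs are in the Appendix.

## 2 Methodology

### 2.1 The screening limit

Let $T$ and $C$ be the survival and censoring times. Time is scaled so that follow-up ends at 1, and thus $C\le1$. We observe $n$ independent copies $(N_i,Y_i,Z_i)$ of $(N,Y,Z)$, where $N(t)=I(T\le t\wedge C)$ and $Y(t)=I(T\wedge C\ge t)$. Write $M_0=\{j:\beta_j^*\ne0\}$, and let $Z_{-j}$ denote all features but the $j$th. A number is called *dyadic* if it is an integer power of 2. Fix a dyadic $\nu\le1/4$. The constants $c_0,c_1,\dots$ depend only on $\nu$.

**Assumption 1** $Z\in[0,1]^p$, and $\lambda_0(t)+z^T\beta^*\ge0$ for all $t\in[0,1]$ and $z\in[0,1]^p$.

**Assumption 2** $T$ and $C$ are independent given $Z$, and $\mathrm{pr}\{Y(1)=1\mid Z\}\ge\nu$ almost surely.

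**Assumption 3** $\mathrm{var}(Z_j\mid Z_{-j})\ge\nu$ almost surely for every $j\in M_0$.

**Assumption 4** $3\le n\le p$ and $\log p\le c_1n$, where $c_1$ is sufficiently small.

Assumption 1 says that (1) is a hazard throughout the range of the features. It is the constraint used by Lu et al. (2023), and for binary features it follows from Assumption 3. Assumption 2 lets censoring depend on all features in an unknown way.

Assumption 3 says that no important feature is determined by the others. It resembles the unbiasedness condition of Klivans and Meka (2017). It allows strong common factors and features that are marginally independent of survival. The unimportant features may be arbitrarily collinear among themselves.

Put $\tilde z_j=z_j$ if $\beta_j^*\ge0$ and $\tilde z_j=1-z_j$ otherwise. By Assumption 1 the hazard is a sum of nonnegative terms,

$$\lambda(t\mid z)=h(t)+\theta(z),\qquad \theta(z)=\sum_{j}|\beta_j^*|\tilde z_j,\qquad h\ge0. \tag{2}$$

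Here $h$ is the hazard of the lowest-risk profile, and it differs from $\lambda_0$ by a constant. Assumption 2 gives $\int_0^1h+\theta(Z)\le\log(1/\nu)$. Assumption 3 gives $E(\tilde Z_j\mid Z_{-j})\ge\nu$ for $j\in M_0$. Hence

$$\int_0^1h(t)\,dt+\|\beta^*\|_1\le A:=\nu^{-2}. \tag{3}$$

If the low-risk times were known, the information about an effect of size $w$ would be of order

$$I_n^o(w)=n\,E\int_0^1\frac{dt}{\lambda(t\mid Z)+w}.$$

This benchmark cannot always be attained (Example 4), so we modify it. For an interval $J\subset[0,1]$ of positive length, let $h_J$ be the average of $h$ over $J$. Set

$$G_w(J)=n|J|\,E\frac1{h_J+\theta(Z)+w},\qquad \psi_w(J)=(h_J+w)^2G_w(J).$$

The number $\psi_w(J)$ measures how well the level $h_J+w$ can be learned, in relative terms, from the data in $J$. Define the *resolvable information*

$$I_n(w)=\sup_{\mathcal J}\sum_{J\in\mathcal J}\Big\{G_w(J)-\frac1{(h_J+w)^2}\Big\}, \tag{4}$$

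where $\mathcal J$ ranges over finite, possibly empty, families of disjoint intervals. An interval contributes positively only if $\psi_w(J)>1$. By Jensen's inequality, $I_n\le I_n^o$.

For $b\ge0$, let $\rho(b)$ be the unique positive solution (see Lemma 1) of

$$\rho^2\,I_n(b+\rho)=\log p. \tag{5}$$

We call $\rho_0=\rho(0)$ the *screening limit*.

The first theorem concerns the procedure of Sect. 2.2, whose only input besides the data is $\nu$.

**Theorem 1** *Under Assumptions 1–4, with probability at least $1-1/p$, the procedure returns estimates $\hat\beta_j$ and radii $r_j$ such that*

$$|\hat\beta_j-\beta_j^*|\le r_j\le c_2\,\rho(|\beta_j^*|),\qquad j=1,\dots,p. \tag{6}$$

*On the same event, $\hat M=\{j:|\hat\beta_j|>2r_j\}$ has at most $n/\log p$ elements, the estimated signs on $\hat M$ are correct, and*

$$\{j:|\beta_j^*|\ge c_3\rho_0\}\subset\hat M\subset M_0 .$$

For the converse we perturb the given distribution. Call $h$ *piecewise monotone* if $[0,1]$ splits into at most $\log p$ intervals on each of which $h$ is monotone. In that case put $\bar h_b=h$ for all $b$.

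Otherwise take $w=b+\rho(b)$ and cut $[0,1]$ into *cells* from left to right, closing a cell as soon as its $\psi_w$ reaches 2. There are finitely many cells because $\psi_w(J)\le n\int_J(h+w)$. Let $\bar h_b$ be the average of $h$ on each cell.

In both cases, let $P_{b,j,u}$ be the law of the sample under the hazard $\bar h_b(t)+\theta(z)+u\tilde z_j$. The law of $(Z,C)$ is unchanged, and the $j$th coefficient has absolute value $|\beta^*_j|+u$.

**Theorem 2** *Let Assumptions 1–4 hold, with Assumption 3 holding for all $j$, and let $p$ be sufficiently large.*

*(i) For $0<\eta\le1$, every rule with $|\hat M|\le\sqrt p$ satisfies*

$$\frac1p\sum_{j=1}^pP_{0,j,\eta\rho_0}(j\in\hat M)\le10\eta+\frac2{\log p}.$$

*(ii) Fix $j$, and put $b=|\beta_j^*|$ and $u=\rho(b)/20$. Under one of $P_{b,j,0}$ and $P_{b,j,u}$, any estimator of the $j$th coefficient errs by at least $u/2$ with probability at least $p^{-1/2}/4$.*

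*(iii) These perturbed models satisfy Assumptions 1–3 with $\nu/2$ in place of $\nu$. Their own values of $\rho_0$ in (i), and of $\rho(|\beta_j|)$ in (ii), are at most 74 times the original values.*

Both conclusions of Theorem 1 therefore have the best possible order. The rules in Theorem 2 may know the baseline, the design, the censoring law and the unperturbed coefficients. Not knowing these objects costs only a constant factor.

### 2.2 Implementation

Put

$$L=\lceil(2\log n+8)/\nu\rceil,\qquad x=L\log4+8\log p,\qquad c_0=32\nu^{-5}.$$

Under Assumption 4, $\log p\le x\le c_4\log p$.

Suppose we have a set $S$ of discovered features and a risk score $s(z)\ge0$ that depends only on $z_S$. For each dyadic $v$, *group $v$* consists of the subjects with $s(Z_i)\le v$. Let $e_v(t)$ be the total time at risk accumulated by group $v$ between its last failure strictly before $t$ (or time 0) and $t$. For a dyadic floor $a$, define

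$$W_i(t)=Y_i(t)\sum_{v\ge a\vee s(Z_i)}\frac{\{1\wedge ve_v(t)\}^2}{v},\qquad D(a)=\sum_{i=1}^n\int_0^1W_i(t)\,dt. \tag{7}$$

Sums over $v$ always run over dyadic numbers. The weights are predictable and satisfy $0\le W_i\le2/a$. Since $e_v$ is typically of the order of the reciprocal hazard of its group, $W_i$ imitates $1/(\lambda+a)$ without any smoothing.

We next adjust for the other features. Let $\mathcal F=\{1,\ z_l,\ 1-z_l:1\le l\le p\}$, and let $\partial_jf\in\{0,\pm1\}$ be the slope of $f$ in $z_j$. For $j\notin S$, let $g(t)=(g_1(t),\dots,g_n(t))$ be the vector of least Euclidean norm such that $|g_i|\le\nu^{-2}W_i$ for all $i$ and

$$\Big|\sum_ig_if(Z_i)-\partial_jf\sum_iW_i\Big|\le4\nu^{-3}\Big[\Big\{x\sum_iW_i^2f(Z_i)\Big\}^{1/2}+\frac xa\Big]\quad\text{for all }f\in\mathcal F. \tag{8}$$

Set $g(t)=0$ if there is no such vector. The *spacing-weighted pseudo-score estimator* is

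$$\hat\beta_j=\frac1{D(a)}\sum_{i=1}^n\int_0^1g_i(t)\,dN_i(t). \tag{9}$$

Because every term in (2) is nonnegative, estimates that are right within a constant factor suffice to locate the low-risk subjects. These subjects in turn reveal weaker features. This leads to the following algorithm.

*Step 1* Set $S=\emptyset$, $s\equiv0$ and $b=A$.

*Step 2* Let $\hat a$ be the smallest dyadic $a\in[1/n,1]$ with $a^2D(a)\ge x$. For all $j\notin S$, compute (9) at $a=\hat a$ and set $r_j=r=c_0\hat a$. If no $a$ qualifies, set $\hat\beta_j=0$ and $r_j=r=\infty$ for these $j$.

*Step 3* If $r>b/4$, stop. Otherwise, if $|S|+\#\{j\notin S:|\hat\beta_j|\ge b/2\}>L$, stop.

*Step 4* Move into $S$ each $j\notin S$ with $|\hat\beta_j|\ge b$, and freeze its pair $(\hat\beta_j,r_j)$. For each such $j$, add $bz_j$ to $s(z)$ if $\hat\beta_j>0$, and add $b(1-z_j)$ otherwise. Halve $b$ and return to Step 2.

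Since $r\ge c_0/n$, there are $O(\log n)$ rounds. The vector $g(t)$ is needed only at failure times. A round therefore solves at most $np$ convex quadratic programs, each with $n$ variables and $O(p)$ linear constraints. All groups with $v\ge\max_is(Z_i)$ coincide, so the tails of the sums in (7) reduce to geometric series. The running time is polynomial in $n$ and $p$.

## 3 Examples and comparison

Write $\varepsilon=\log p/n$. For piecewise monotone $h$, Lemma 6 and the monotonicity of $wI_n^o(w)$ show that $\rho_0$ is within a factor 5 of the solution of $w^2I_n^o(w)=\log p$.

**Example 1** If $E\int_0^1\lambda(t\mid Z)^{-1}dt$ is bounded, then $\rho_0\asymp\varepsilon^{1/2}$. This is the regular case.

**Example 2** Let the important features be binary and bounded in number, with coefficients of any sizes. Then $\mathrm{pr}\{\theta(Z)=0\}$ is bounded below, so $I_n^o(w)\asymp n\int_0^1\{h(t)+w\}^{-1}dt$. Integration gives Table 1.

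**Table 1** Screening limits in Example 2 as $\varepsilon\to0$

| Lowest-risk hazard $h(t)$ | Order of $\rho_0$ |
|---|---|
| Exponential or Gompertz | $\varepsilon^{1/2}$ |
| Rayleigh, $t$ | $\{\varepsilon/\log(1/\varepsilon)\}^{1/2}$ |
| Weibull, $t^\alpha$ with $\alpha>1$ | $\varepsilon^{\alpha/(\alpha+1)}$ |
| Log-normal | $\varepsilon^{1-o(1)}$ |
| Zero during a latency period | $\varepsilon$ |

**Example 3** Let $h(t)=t^\alpha$ with $\alpha>1$, and let all $q$ nonzero coefficients have absolute value $b$. The features may be continuous. Since $\theta\le qb$, we have $I_n^o(b)\gtrsim n(qb)^{1/\alpha-1}$. Theorem 1 gives $\hat M=M_0$ once $b$ exceeds a constant times

$$q^{(\alpha-1)/(\alpha+1)}\varepsilon^{\alpha/(\alpha+1)}.$$

This is $o(\varepsilon^{1/2})$ throughout the range $q=o(\sqrt{n/\log p})$.

**Example 4** The penalty in (4) cannot be dropped. Take independent Bernoulli$(1/2)$ features and $\theta(z)=uz_j$ with $j$ unknown. On each of $m$ equal subintervals, let $h$ be 0 or 2 according to an independent fair coin. For large $m$, with high probability, $I_n^o$ would suggest a limit of order $\varepsilon$.

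Now let $m\to\infty$ with $n$ and $p$ fixed. The sample density, averaged over the coins, converges almost everywhere to the density for $h\equiv1$. By Scheffé's lemma the laws converge in total variation. Theorem 2(i), applied with $h\equiv1$, then shows that every rule fails for some of these baselines at a signal of order $\varepsilon^{1/2}$.

We finally compare with SPES. Let $\bar Z(t)$ be the mean of the feature vectors at risk at time $t$, and put

$$\mathbf b=\frac1n\sum_i\int_0^1(Z_i-\bar Z)\,dN_i,\qquad \mathbf V=\frac1n\sum_i\int_0^1Y_i(Z_i-\bar Z)^{\otimes2}dt.$$

SPES retains the support of a maximizer of $\mathbf b^T\beta-\beta^T\mathbf V\beta/2$ over $k$-sparse vectors in a compact set. We take that set to contain the unit ball.

**Theorem 3** *Let the features be independent Bernoulli$(1/2)$ variables and let $C\equiv1$. Fix $\lambda_0\ge0$ with $0<\int_0^1\lambda_0<\infty$, and let $\beta^*=(w_n,0,\dots,0)^T$. If $n\le p$, $k^4\log p=o(n)$ and $0<w_n=o(\sqrt{\log p/n})$, then SPES retains the first feature with probability tending to 0.*

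With a latency period, for example, an effect of size $w$ can be found with a sample of order $\log p/w$. In the range of Theorem 3, SPES needs order $\log p/w^2$.

## 4 Discussion

We have determined, up to constants, how weak a feature can be and still be screened in the additive hazards model under Assumptions 1–4. The answer is governed by the low-risk person-time that the data can locate. Positivity of the hazard bounds $\|\beta^*\|_1$, which removes the need for sparsity. It also turns crude estimates into weights that are efficient up to a constant.

The results have limitations. The constants are conservative, the cost is at least quadratic in $p$, and we have not studied numerical performance. Assumption 3 excludes rare important features, whose limits should depend on their frequencies. Assumption 1 excludes designs truncated along the unknown index, such as those simulated by Chen et al. (2019). These cases and the sharp constants remain open.

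## Appendix: Proofs of the theorems

Write $\lambda_i=\lambda(t\mid Z_i)$ and $dM_i=dN_i-Y_i\lambda_i\,dt$. We use two standard pairs of inequalities. Each of the four fails with probability at most $e^{-x}$.

For independent $\xi_i\in[0,m]$ with $\sum_iE\xi_i=\mu$, Chernoff's method gives

$$\sum_i\xi_i\ge\mu/2-mx,\qquad \sum_i\xi_i\le2\mu+mx. \tag{10}$$

For bounded predictable $H_i$, the variable $\exp\{\sum_i\int H_i\,dN_i-\sum_i\int(e^{H_i}-1)Y_i\lambda_i\,dt\}$ has mean at most one. Hence, for $|H_i|\le1$ and for $0\le H_i\le1$ respectively,

$$\sum_i\int H_i\,dM_i\le\sum_i\int H_i^2Y_i\lambda_i\,dt+x,\qquad \frac12\sum_i\int H_iY_i\lambda_i\,dt\le\sum_i\int H_i\,dN_i+x. \tag{11}$$

Five lemmas prepare the proof of Theorem 1.

**Lemma 1** *(a) Suppose a second model has the same $h$ and the same law of $Z$, and has $\theta'\le\theta+u$ with $u\ge0$. Then its resolvable information satisfies $I_n'(w')\ge wI_n(w)/(w'+u)$ for $w'\ge w+u$. In particular, $wI_n(w)$ is nondecreasing.*

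*(b) Equation (5) has a unique solution. For $b\le A$,*

$$\log p/n\le\rho(b)\le\sqrt{6A\log p/n},\qquad \rho(b)\le\rho_0+\sqrt{b\rho_0}.$$

*Proof* (a) Each term of (4) equals $G_w(J)\{1-1/\psi_w(J)\}$, and only positive terms matter. Clearly $G'_{w'}(J)\ge wG_w(J)/(w'+u)$. Put $y=h_J+w$ and $t=(w'-w)/y$. Then $(h_J+w')^2=y^2(1+t)^2$ and $h_J+\theta'+w'\le(y+\theta)(1+2t)$. Thus $\psi'_{w'}(J)\ge\psi_w(J)$, and (a) follows.

(b) At most $n(A+w)$ disjoint intervals have $\psi_w>1$. Each term of (4) is locally Lipschitz in $w$, uniformly in $J$. So $I_n$ is continuous. Taking $J=[0,1]$ and using Jensen's inequality gives the first bound in

$$\frac n{A+w}-\frac1{w^2}\le I_n(w)\le\frac nw. \tag{12}$$

By (a), $wI_n(b+w)$ is nondecreasing in $w$. Existence, uniqueness and the first two bounds on $\rho(b)$ follow from this and (12). Part (a) also gives $w^2I_n(b+w)\ge w^2\log p/\{\rho_0(b+w)\}$ for $w\ge\rho_0$. The right side is at least $\log p$ at $w=\rho_0+\sqrt{b\rho_0}$. □

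**Lemma 2** *For every score and floor, $\sum_i\int W_i^2\,dN_i\le147D(a)$ on every path without tied failures.*

*Proof* The failures of group $v$ divide time into spacings. Within a spacing, $e_v$ grows at a rate equal to the number at risk in the group. For $v\ge a$, a spacing that ends with $1\wedge ve_v=\chi_v$ therefore contributes at least

$$\int_0^{\chi_v/v}ve^2\,de=\frac{\chi_v^3}{3v^2}$$

to $D(a)$.

The failure of subject $i$ ends one spacing for each $v\ge a\vee s(Z_i)$. Let $m$ be the maximum of $\chi_v^{3/2}/v$ over these $v$. These spacings contribute at least $m^2/3$ to $D(a)$. Also $\chi_v^2/v\le\min(1/v,\ m^{4/3}v^{1/3})$. Summing separately over $v\ge1/m$ and $v<1/m$ gives

$$W_i\le2m+\frac m{1-2^{-1/3}}\le7m.$$

Distinct failures end distinct spacings, so summing over failures proves the claim. □

Fix a set of $L$ indices with the largest $|\beta_j^*|$. Call a score *admissible* if $s(z)=\sum_{j\in S}b_j\tilde z_j$, where $S$ lies in this set and each $b_j$ is dyadic with $3b_j/4\le|\beta_j^*|\le3b_j$. The admissible scores form a nonrandom family with at most $4^L$ members.

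**Lemma 3** *With probability at least $1-1/(2p)$, the following holds for every admissible score and every dyadic $a\in[1/n,1]$. If $a^2D(a)\ge x$, then $|\hat\beta_j-\beta_j^*|\le c_0a$ for all $j\notin S$.*

*Proof* Fix the score, $a$ and $j\notin S$.

*Feasibility.* Suppose $j\in M_0$, and fix $t$. Condition on all $Z_{i,-j}$, on the at-risk processes up to $t$, and on the failures before $t$. This determines $W(t)$, because $s$ does not involve $z_j$. The variables $Z_{ij}$ of the subjects at risk are then independent, with the law of $Z_j$ given $Z_{-j}$ and $Y(t)=1$.

By Assumption 2, this law has density at least $\nu$ with respect to the law of $Z_j$ given $Z_{-j}$. Its variance is therefore at least $\nu^2$. Let $\gamma_i$ be $Z_{ij}$ minus its conditional mean, divided by its conditional variance. Then $|\gamma_i|\le\nu^{-2}$, and $\gamma_if(Z_i)$ has conditional mean $\partial_jf$ for every $f\in\mathcal F$.

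Try $g_i=W_i\gamma_i$. If $f$ does not involve $z_j$, Hoeffding's inequality bounds the left side of (8) by $\nu^{-2}\{2x\sum_iW_i^2f(Z_i)^2\}^{1/2}$, except with probability $2e^{-x}$. This suffices because $f^2\le f$.

If $f$ is $z_j$ or $1-z_j$, the corresponding bound is $\nu^{-2}(2x\sum_iW_i^2)^{1/2}$. Here $f(Z_i)$ has conditional mean at least $\nu^2$, so (10) gives

$$\sum_iW_i^2\le2\nu^{-2}\Big\{\sum_iW_i^2f(Z_i)+4x/a^2\Big\},$$

and (8) again follows.

The program is thus infeasible at $t$ with probability at most $8pe^{-x}$. By Fubini's theorem and Markov's inequality, the infeasible times have Lebesgue measure at most $1/n$, except with probability $8npe^{-x}$.

*Noise.* Let $Q=\sum_i\int W_i^2\lambda_i\,dt$. The process $g$ is a measurable function of $W(t)$ and the features, so it is predictable. Apply the second inequality in (11) to $a^2W_i^2/4$, and the first to $\pm a\nu^2g_i/2$. When $x\le a^2D(a)$, these and Lemma 2 yield

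$$Q\le294D(a)+8x/a^2\le302D(a),$$

$$\Big|\sum_i\int g_i\,dM_i\Big|\le\nu^{-2}(aQ/2+2x/a)\le153\nu^{-2}aD(a).$$

*Bias.* By (2) and (3), $\lambda(t\mid z)=\sum_{f\in\mathcal F}\omega_f(t)f(z)$, where $\omega_f\ge0$, $\int\sum_f\omega_f\,dt\le A$ and $\sum_f\omega_f\partial_jf=\beta_j^*$. Multiply (8) by $\omega_f$, sum over $f$, and integrate over the feasible times. The Cauchy–Schwarz inequality gives

$$\Big|\sum_i\int g_i\lambda_i\,dt-\beta_j^*D(a)\Big|\le4\nu^{-3}\big(\sqrt{xAQ}+Ax/a\big)+2A/a.$$

The last term covers the infeasible times. They contribute nothing if $\beta_j^*=0$, and at most $A(2n/a)/n$ otherwise. When $x\le a^2D(a)$, the right side is at most $(72\nu^{-4}+4\nu^{-5}+2\nu^{-2})aD(a)$.

Since $\nu\le1/4$, noise and bias together are at most $32\nu^{-5}aD(a)$. There are at most $4^Lnp$ choices of $(s,a,j)$. The total failure probability is at most $4^Lnp(8np+3)e^{-x}\le1/(2p)$. □

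An admissible score is said to *cover* $w$ if there is a $b>0$ such that $\max_{j\notin S}|\beta_j^*|\le3b$ and one of the following holds:

(C1) $w\ge b/(4c_0)$;

(C2) more than $L$ coefficients satisfy $|\beta_j^*|\ge b/4$.

Write $B=\sum_{j\notin S}|\beta_j^*|$.

**Lemma 4** *If $s$ covers $w$, then for every $y\ge0$,*

$$E\frac1{y+\theta(Z)+w}\le c_5\,E\frac1{y+s(Z)+B+w}+\frac1{nw}.$$

*Proof* For $u>0$, convexity and Assumption 3 give

$$E\big(e^{-u|\beta_j^*|\tilde Z_j}\mid Z_{-j}\big)\le\exp\{-\tfrac\nu2(1\wedge u|\beta_j^*|)\}. \tag{13}$$

These bounds multiply under successive conditioning.

Assume (C1), and let $R=\sum_{j\notin S}|\beta_j^*|\tilde Z_j$. Taking $u=1/(3b)$ in (13) gives

$$\mathrm{pr}(R\le\nu B/4\mid Z_S)\le e^{-\nu B/(12b)}\le\{1+\nu B/(48c_0w)\}^{-1}.$$

Put $y'=y+\theta(Z)-R+w$. This is a function of $Z_S$, and $y'\ge y+3s(Z)/4+w\ge w$. Therefore

$$E\Big(\frac1{y'+R}\,\Big|\,Z_S\Big)\le\frac1{y'+\nu B/4}+\frac1{y'+\nu B/(48c_0)}.$$

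This proves the claim, even without the term $1/(nw)$.

Now assume (C2). We may take $w<b$. With $u=4/b$, (13) gives $\mathrm{pr}\{\theta(Z)<b\}\le e^{4-\nu L/2}\le1/n$. On the complementary event, $y+\theta+w\ge(y+\theta+b)/2$. Apply the first case with $b$ in place of $w$, and then use $b>w$. □

**Lemma 5** *With probability at least $1-1/(2p)$, the following holds for every admissible score and every dyadic $w\in[1/n,n]$ that it covers. For all dyadic $a\le w$,*

$$D(a)\ge c_6I_n(w)-4x/w^2.$$

*Proof* Fix the score and $w$. Choose a family $\mathcal J$ with $G-\Pi\ge I_n(w)/2$, where $G=\sum_JG_w(J)$ and $\Pi=\sum_J(h_J+w)^{-2}$. Define

$$y_J=h_J+B+w,\qquad u_J(z)=\sum_{v\ge y_J\vee s(z)}\frac1v,\qquad U=n\sum_J|J|\,Eu_J(Z).$$

Then $1\le\{y_J\vee s(z)\}u_J(z)\le2$. Lemma 4 gives $G\le c_5U+1/w$.

Let $\sigma=\min\{\nu/64,\ \nu/(8c_5)\}$. Let $E_{v,J}$ and $N_{v,J}$ be the time at risk and the number of failures of group $v$ in $J$. At most $(N_{v,J}+1)\sigma/v$ of this time at risk is spent with $ve_v<\sigma$. Consequently,

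$$D(a)\ge\sum_J\sum_{v\ge y_J}\frac{\sigma^2}v\Big\{E_{v,J}-\frac\sigma v(N_{v,J}+1)\Big\}\ge\sigma^2\Big(\sum_i\xi_i-\sigma\sum_i\zeta_i-2\sigma\Pi\Big),$$

where

$$\xi_i=Y_i(1)\sum_J|J|u_J(Z_i)\in[0,2/w],\qquad \zeta_i=\sum_JN_i(J)u_J(Z_i)^2\in[0,4/w^2].$$

Assumption 2 gives $nE\xi_1\ge\nu U$. Since $h_J+\theta\le y_J+3s\le4(y_J\vee s)$, we also have $nE\zeta_1\le8U$. By (10), except with probability $2e^{-x}$,

$$D(a)\ge\sigma^2\Big(\frac{\nu U}4-2\sigma\Pi-\frac{2x}w-\frac x{w^2}\Big)\ge\sigma^3I_n(w)-\sigma^2\Big(\frac{3x}w+\frac x{w^2}\Big).$$

The second step uses $\nu U/4\ge2\sigma(G-1/w)$.

For $w\le1$, the subtracted term is at most $4x/w^2$. For $w>1$, (12) gives $I_n(w)\ge n/(4Aw)$, so by Assumption 4 the subtracted term is at most $\sigma^3I_n(w)/2$. Take $c_6=\sigma^3/2$, and apply a union bound over at most $2n4^L$ pairs $(s,w)$. □

**Proof of Theorem 1** We work on the events of Lemmas 3 and 5.

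*Coverage.* We claim that at each entry to Step 2, the score is admissible and $\max_{j\notin S}|\beta_j^*|\le3b$. This holds initially by (3).

Suppose it holds in a round that reaches Step 4. By Lemma 3, every estimate of that round has error at most $r\le b/4$. Each new member of $S$ thus has the correct sign and satisfies $3b/4\le|\beta_j^*|\le3b$. Each remaining feature satisfies $|\beta_j^*|\le5b/4\le3(b/2)$.

Every feature with $|\beta_j^*|\ge3b/4$ is counted in Step 3, so there are at most $L$ such features. They include the updated $S$, which therefore lies among the $L$ largest coefficients. This proves the claim, and Lemma 3 gives $|\hat\beta_j-\beta_j^*|\le r_j$ for all $j$.

*Length.* Fix $j$. Put $\rho=\rho(|\beta_j^*|)$, $w_0=|\beta_j^*|+\rho$ and $K=8c_4/c_6$. Let $a$ and $w$ be the smallest dyadic numbers that are at least $K\rho$ and $Kw_0$, respectively. Lemma 1(b) and Assumption 4 give $1/n\le a\le1$ and $a\le w\le n$.

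By Lemma 1(a), $I_n(w)\ge I_n(w_0)/(2K)$, and

$$w'^2I_n(w')\ge K\log p\ge8x/c_6\qquad\text{for all }w'\ge w. \tag{14}$$

In any round whose score covers $w$, Lemma 5 therefore gives

$$a^2D(a)\ge\frac{c_6}2K^2\rho^2\,\frac{I_n(w_0)}{2K}=\frac{c_6K}4\log p\ge x.$$

In such a round, $r\le c_0a\le2c_0K\rho$.

It remains to show that $w$ is covered in the last round in which $\hat\beta_j$ is computed. There are three cases.

- If $j$ enters $S$ in that round, then $w\ge|\beta_j^*|\ge3b/4$, so (C1) holds.
- If the algorithm stops by the count in Step 3, then every counted coefficient is at least $b/4$ in absolute value, so (C2) holds.
- If it stops because $r>b/4$, suppose that $w<w':=b/(4c_0)$. The number $w'$ is dyadic, lies in $[1/n,1]$ and is covered. Lemma 5 and (14) give $w'^2D(w')\ge x$. Then $r\le c_0w'=b/4$, a contradiction. So (C1) holds.

This proves (6) with $c_2=2c_0K$.

*Screening.* If $j\in\hat M$, then $|\beta_j^*|>r_j$ and the sign is correct. Since $D(a)\le2n/a$, we have $r_j\ge c_0x/(2n)$. By (3), $|\hat M|\le2An/(c_0x)\le n/\log p$.

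If $|\beta_j^*|\ge c_3\rho_0$ with $c_3=37c_2^2$, then (6) and Lemma 1(b) give

$$3r_j\le6c_2\sqrt{|\beta_j^*|\rho_0}<|\beta_j^*|.$$

Hence $j\in\hat M$. □

The proof of Theorem 2 needs one more lemma.

**Lemma 6** *Let $w=b+\rho(b)$, and let $\bar I_n^o$ and $\bar I_n$ be computed with $\bar h_b$ in place of $h$. Then $\bar I_n^o(w)\le5I_n(w)$. If $\log p\ge72$, then also $\bar I_n(w)\ge I_n(w)/72$.*

*Proof* By (5), $w^2I_n(w)\ge\log p$.

First let $h$ be piecewise monotone. Split each monotone piece into the intervals $\{t:2^lw\le h(t)+w<2^{l+1}w\}$, $l\ge0$. Over all pieces, the values $G_w$ sum to at least $I_n^o(w)/2$. The penalties sum to at most $4\log p/(3w^2)$. Passing to the limit over finite subfamilies gives $I_n^o(w)\le5I_n(w)$. The second claim is trivial in this case.

Now consider the cell construction. Every cell but the last has $\psi_w=2$, and the last has $G_w\le2/w^2$. Using the cells in (4) gives

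$$\min\{I_n(w),\ \bar I_n(w)\}\ge\bar I_n^o(w)/2-w^{-2}.$$

This proves the first claim. The second follows once we show that $I_n(w)\le18\bar I_n^o(w)$.

Let $\phi(y)=E\{y+\theta(Z)\}^{-1}$. This function is convex and decreasing, and $y\phi(y)$ is nondecreasing. Take any interval $J$ with $\psi_w(J)>1$, and put $y=h_J+w$. It is enough to prove

$$n\int_J\phi\{\bar h_b(t)+w\}\,dt\ge G_w(J)/18. \tag{15}$$

Suppose the cells contained in $J$ cover at least a third of it. The average of $\bar h_b+w$ over their union is at most $3y$. By Jensen's inequality, the left side of (15) is at least $n|J|\phi(3y)/3\ge G_w(J)/9$.

Otherwise a single cell $J'$ covers at least a third of $J$. Its level $y'=h_{J'}+w$ is at most $6y$, since $y'>6y$ would give

$$\psi_w(J')=n|J'|y'^2\phi(y')\ge2n|J|y^2\phi(y)=2\psi_w(J)>2.$$

The left side of (15) is then at least $n|J|\phi(6y)/3\ge G_w(J)/18$. □

**Proof of Theorem 2** Given $(Z,C)$, an observation is a function of a Poisson process on $[0,1]$ whose intensity is the hazard. For intensities $\lambda$ and $\lambda'$, the Kullback–Leibler divergence of the Poisson laws is at most $\int(\lambda-\lambda')^2/\lambda'$. Their Hellinger affinity is $\exp\{-\frac12\int(\sqrt\lambda-\sqrt{\lambda'})^2\}$. Passing to the observation cannot increase the divergence or decrease the affinity.

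(i) Let $u=\eta\rho_0$, and let $P_*$ be the law of the sample under the hazard $\bar h_0+\theta+u$. The function $w\bar I_n^o(w)$ is nondecreasing, so Lemma 6 gives

$$\mathrm{KL}(P_{0,j,u}\,\|\,P_*)\le u^2\bar I_n^o(u)\le\eta\rho_0^2\bar I_n^o(\rho_0)\le5\eta\log p.$$

Let $\pi$ be the average probability in the statement. The corresponding average under $P_*$ is at most $p^{-1/2}$. Data processing and convexity of the divergence give $\frac12\pi\log p-\log2\le5\eta\log p$, which proves (i).

(ii) Write $\rho=\rho(b)$ and $\bar\lambda=\bar h_b+\theta$. Since $\bar\lambda\ge b\tilde z_j$ and $u=\rho/20$,

$$\Big(\sqrt{\bar\lambda+u\tilde z_j}-\sqrt{\bar\lambda}\Big)^2\le\frac{u^2\tilde z_j}{\bar\lambda+u\tilde z_j}\le\frac{\rho^2\tilde z_j}{20(\bar\lambda+\rho\tilde z_j)}\le\frac{\rho^2}{10(\bar\lambda+b+\rho)},$$

with the convention $0/0=0$. By Jensen's inequality and Lemma 6, the squared affinity of the two sample laws is at least

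$$\exp\{-\rho^2\bar I_n^o(b+\rho)/10\}\ge p^{-1/2}.$$

The two error probabilities of any test sum to at least half the squared affinity. This proves (ii).

(iii) Averaging preserves $\int_0^1h$. Adding $u\tilde z_j$ preserves positivity and multiplies survival probabilities by at least $e^{-u}\ge1/2$. So the assumptions hold as stated.

Let $\rho=\rho(b)$, $0\le u\le\rho$ and $b\le b'\le b+u$. By Lemmas 1(a) and 6, the resolvable information of the perturbed model satisfies

$$(74\rho)^2I_n'(b'+74\rho)\ge\frac{74^2}{76\cdot72}\,\rho^2I_n(b+\rho)\ge\log p.$$

Hence $\rho'(b')\le74\rho$. Take $b'=b=0$ for (i), and take $b'$ equal to the absolute value of the $j$th coefficient for (ii). □

**Proof of Theorem 3** Put $\epsilon_n=\sqrt{\log p/n}$. In the risk set at each time, the features remain independent, with variances $1/4+O(w_n)$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the processes $n^{-1}\sum_iY_i(t)$ and $n^{-1}\sum_iY_i(t)Z_{ij}Z_{il}$. It shows that all entries of $\mathbf V-\sigma_n^2\mathbf I$ are uniformly $O_p(\epsilon_n)$. Here $\sigma_n^2=\frac14\int_0^1EY(t)\,dt$ is bounded away from zero.

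Let $\hat\Lambda$ be the Nelson–Aalen estimator and $m_i=N_i(1)-\hat\Lambda(T_i\wedge1)$. Then

$$\mathbf b_j=n^{-1}\sum_i(Z_{ij}-1/2)m_i.$$

With probability tending to one, $\|m\|_\infty$ is bounded and $\|m\|_2^2\asymp n$, the lower bound coming from the survivors. For $j\ge2$, these are independent Rademacher sums given the outcomes. Hoeffding's inequality gives $\max_{j\ge2}|\mathbf b_j|=O_p(\epsilon_n)$.

By Montgomery-Smith (1990), there is a universal $c$ such that, for $0<t\le\|m\|_2/\|m\|_\infty$, a Rademacher sum with coefficients $m$ exceeds $t\|m\|_2/c$ with probability at least $c^{-1}e^{-ct^2}$. So for a small constant $c'>0$, each $\mathbf b_j$ with $j\ge2$ exceeds $c'\epsilon_n$ with conditional probability at least $p^{-1/2}$. Since $k=o(p^{1/4})$, at least $k$ of them do so with probability tending to one.

In contrast, $\mathbf b_1$ is $w_n\mathbf V_{11}$ plus a martingale term of variance $O(1/n)$. Thus $\mathbf b_1=o_p(\epsilon_n)$.

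Uniformly over sets $M$ with $|M|\le k$, the maximizer supported on $M$ has norm $o_p(1)$. Twice the maximum equals

$$\mathbf b_M^T\mathbf V_{MM}^{-1}\mathbf b_M=\sigma_n^{-2}\|\mathbf b_M\|_2^2+O_p(k^2\epsilon_n^3)=\sigma_n^{-2}\|\mathbf b_M\|_2^2+o_p(\epsilon_n^2).$$

If $1\in M$, some $j\notin M$ has $\mathbf b_j>c'\epsilon_n$. Replacing 1 by $j$ strictly increases the maximum, with probability tending to one. Hence no maximizer retains the first feature. □
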